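# Admissibility of estimators of the dimensionality in sliced inverse regression

Claude

*Autonomous unpublished manuscript*

**Abstract** The dimensionality in sliced inverse regression is commonly estimated by sequential chi-squared tests or by minimizing a penalized sum of eigenvalues. We ask whether these estimators can be uniformly improved at a fixed sample size. The $p$ regressors are assumed normal with identity covariance within each of $H$ slices. The criteria are the probability of correct estimation and the expected number of superfluous directions. Whatever the significance levels, the sequential estimator is admissible if and only if $\min(p,H-1)\le 2$. Otherwise, a randomized estimator is correct strictly more often at every parameter of dimensionality two, equally often at all other parameters, and has the same overestimation. In contrast, the estimator with a linear penalty is admissible for all $p$ and $H$. When $\min(p,H-1)\le5$, it is also admissible for the probability of correct estimation alone.

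**Keywords** Admissibility · Dimensionality · Sequential tests · Sliced inverse regression · Zonal polynomials

## 1 Introduction

Let $X$ be a random vector of $\mathbb R^p$ and let $Y$ be a real response. Sliced inverse regression (SIR) was introduced by Li (1991) for the model

$$Y=f(b_1'X,\dots,b_K'X,\varepsilon),\tag{1}$$

in which $K<p$, the link $f$ is unknown and $\varepsilon$ is independent of $X$. The range of $Y$ is cut into $H$ slices, and inference on $K$ is based on the rank $d$ of the covariance matrix $\Gamma$ of the slice means of $X$. Following Bartlett (1947) and Anderson (1951), Li estimated $d$ by testing $d=0,1,\dots$ in turn, with sums of the smallest sample eigenvalues as statistics. Nkiet (2008) argued against this practice, on the grounds that the result depends on the significance levels and is inconsistent. He proposed to minimize a penalized sum of eigenvalues, proved consistency, and compared the two methods by simulating their probabilities of correct estimation. A related criterion is due to Zhu et al. (2006).

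The inconsistency disappears when the levels tend slowly to zero (Robin and Smith, 2000). It is therefore natural to ask whether there is an objection to sequential tests that survives every choice of levels. Can another estimator be correct at least as often at every parameter value, and more often at some? Can the same happen to the penalized estimator?

Existing comparisons of rank estimators rest on simulation (Fujikoshi and Veitch, 1979), on error bounds (Bunea et al., 2011) or on asymptotic minimaxity (Perry and Wolfe, 2010). The classical admissibility theorems of Stein (1956), Kiefer and Schwartz (1965) and Schwartz (1967) concern the hypothesis $d=0$. For hypotheses of positive rank, more powerful tests were given by Guggenberger et al. (2019) and Chen and Fang (2019). These tests reject more often at null points where the usual tests are conservative, so they lower one error probability by raising another. Our question requires that no error probability increase; see Lehmann and Romano (2005, Sect. 6.7) for this distinction. The closest results in spirit are those of Cohen and Sackrowitz (2005) on step-up multiple testing. We know of no earlier admissibility or inadmissibility theorem for estimators of a rank.

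We study both questions when $X$ is normal with identity covariance within slices, and we also require that a competitor not overestimate more. Put $m=\min(p,H-1)$. For $m\ge3$ the sequential estimator is inadmissible for every choice of levels, and for $m\le2$ it is admissible. Nkiet's estimator with a linear penalty is admissible for every $m$, and for $m\le5$ the requirement on overestimation is not needed. The setting is described in Sect. 2 and the results are stated in Sect. 3. In Sect. 4 the improvement is carried over to an unknown covariance matrix, to canonical analysis and, asymptotically, to non-normal regressors. Section 5 contains the proofs.

## 2 Background and motivation

Let $p,H\ge2$, and let $I_1,\dots,I_H$ be the slices. We condition on the responses $Y_1,\dots,Y_n$, of which $n_h\ge1$ fall in $I_h$. The $X_i$ are independent, with

$$X_i\sim N_p(\mu_h,I_p)\quad\text{when }Y_i\in I_h.\tag{2}$$

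Then $d$ is the dimension of the affine span of the $\mu_h$. An inverse regression of this form satisfies (1) and Li's linearity condition with $K=d$. We put

$$m=\min(p,H-1),\qquad q=\max(p,H-1),\qquad r=\min(p-1,H-1).$$

The possible values of $d$ are $0,\dots,r$, and $r\in\{m-1,m\}$.

Let $\overline X^{(h)}$ be the slice means and $\overline X$ the overall mean. Let $\widehat\lambda_1\ge\dots\ge\widehat\lambda_p$ be the eigenvalues of

$$\widehat\Gamma_n=\sum_{h=1}^H\frac{n_h}{n}\,(\overline X^{(h)}-\overline X)(\overline X^{(h)}-\overline X)'.$$

Multiply the matrix with columns $\sqrt{n_h}\,\overline X^{(h)}$ on the right by an $H\times(H-1)$ matrix whose columns are orthonormal and orthogonal to $(\sqrt{n_h})_h$. Transpose the result if $p>H-1$. This gives an $m\times q$ matrix $Z$ with independent normal entries of unit variance. Its mean $M$ is an arbitrary matrix of rank $d$, and the eigenvalues of $W=ZZ'$ are $x_j=n\widehat\lambda_j$, $1\le j\le m$.

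An estimator is any rule, possibly randomized, with values in $\{0,\dots,r\}$. Once the nuisance parameter $\sum n_h\mu_h$ is fixed, $Z$ is sufficient. All the laws (2) also have the same null sets. It is therefore enough to consider estimators based on $Z$.

Given constants $c_0\ge0$ and $c_1,\dots,c_{r-1}>0$, the sequential estimator is

$$\widehat d_{ST}=\min\{\ell<r:\ x_{\ell+1}+\dots+x_m\le c_\ell\},\qquad\min\emptyset=r.$$

In Li's method the $c_\ell$ are chi-squared quantiles. The choice $c_0=0$ gives the version that starts at $\ell=1$.

Nkiet's estimator is the smallest minimizer of $\sum_{j>\ell}\widehat\lambda_j+k_n(\ell)$ over $0\le\ell\le p-1$. For a linear penalty $k_n(\ell)=t\ell/n$ with $t>0$, it equals

$$\widehat d_t=\min(N,r),\qquad N=\#\{j:x_j>t\}.$$

His simulations use this penalty with $t=n^{1-\beta}$. The rank selection criterion of Bunea et al. (2011) has the same form.

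We assess an estimator $\delta$ by its probability of correct estimation and by its expected excess,

$$\mathrm{PCE}(M,\delta)=P_M(\delta=d),\qquad \mathrm{EXC}(M,\delta)=\mathbb E_M(\delta-d)_+.$$

The second criterion is included because sequential tests are designed to limit overestimation. An estimator is *inadmissible* if another one is at least as good for both criteria at every $M$ of rank at most $r$, and strictly better for one of them at some such $M$.

We shall use some known facts on zonal polynomials. For a partition $\kappa$, let $C_\kappa$ be the zonal polynomial, normalized so that the coefficient of $x_1^{\kappa_1}x_2^{\kappa_2}\cdots$ is $1$. It is symmetric and homogeneous of degree $|\kappa|$. On $\{x_1>\dots>x_m>0\}$, the eigenvalues of $W$ have the density

$$\varrho_M(x)=\varrho_0(x)\sum_\kappa\pi_\kappa(M)\,C_\kappa(x),\tag{3}$$

where $\pi_\kappa(M)>0$ if $\kappa$ has at most $d$ nonzero parts, and $\pi_\kappa(M)=0$ otherwise (James, 1964). Here $\varrho_0$ is proportional to $\prod_j x_j^{(q-m-1)/2}e^{-x_j/2}\prod_{i<j}(x_i-x_j)$.

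Write $(u)_l=u(u+1)\cdots(u+l-1)$. The branching rule (Macdonald, 1995, Chap. VI; Okounkov and Olshanski, 1997) states that

$$C_\kappa(x_1,\dots,x_k)=\sum_\nu\psi_{\kappa\nu}\,x_1^{|\kappa|-|\nu|}\,C_\nu(x_2,\dots,x_k).\tag{4}$$

The sum runs over $\kappa_1\ge\nu_1\ge\kappa_2\ge\dots\ge\nu_{k-1}\ge\kappa_k$ and, with $l_j=\nu_j-\kappa_{j+1}$,

$$\psi_{\kappa\nu}=\prod_{1\le i\le j<k}\frac{(\nu_i-\nu_j+\frac{j-i+1}2)_{l_j}\,(\kappa_i-\nu_j+\frac{j-i+2}2)_{l_j}}{(\nu_i-\nu_j+\frac{j-i+2}2)_{l_j}\,(\kappa_i-\nu_j+\frac{j-i+1}2)_{l_j}}.$$

In particular $C_\kappa$ has nonnegative coefficients, $\psi_{\kappa\nu}=1$ when all the $l_j$ vanish, and

$$0<\psi_{\kappa\nu}\le2^{\,l_1+2l_2+\dots+(k-1)l_{k-1}}.\tag{5}$$

Finally, put $\gamma_a=(1/2)_a/a!$. The generating function of the one-part polynomials and the Pieri rule (Stanley, 1989) give

$$\prod_j(1-ux_j)^{-1/2}=\sum_{a\ge0}\gamma_aC_{(a)}u^a,\qquad\Big(\sum_jx_j\Big)C_{(a)}=C_{(a+1)}+\theta_aC_{(a,1)}\quad(a\ge1),\tag{6}$$

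where $\theta_a=1+1/(4a^2-1)$.

## 3 Admissibility of the two estimators

We improve $\widehat d_{ST}$ by exchanging the decisions $1$ and $2$ near the hyperplane $x_2+\dots+x_m=c_1$. In view of (3), we look for an exchange that is orthogonal to every one-part polynomial and has a positive integral against every two-part polynomial. Three eigenvalues are enough for this. Call them $x>y>z>0$, and define

$$V=\frac{1}{y-z}(\partial_y-\partial_z),$$

$$L=\big[3+6(2x-y-z)\partial_x+4(x-y)(x-z)\partial_x^2\big]V-2\partial_x^2,\qquad T=\big[(x\partial_x)^2-\tfrac12\big]L.$$

The operator $T$ differentiates only along the planes $y+z=\text{constant}$. It nevertheless separates the two families of polynomials.

**Lemma 1** *We have $TC_{(a)}=0$ for all $a\ge0$. For each $z_0\in(0,1/16]$ there are $x_*\geq 32$ and $A_1>0$ such that, for all $a\ge b\ge1$,*

$$TC_{(a,b)}\ge A_1a^2x^{-1}C_{(a,b)}$$

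*whenever $x\ge x_*$, $1/2\le y\le1$ and $z_0/2\le z\le2z_0$.*

The next lemma turns this inequality into a bounded function with the signs that an exchange must have.

**Lemma 2** *For each $\epsilon>0$ there is a bounded, almost everywhere continuous function $\Delta$ on $\mathbb R^3$ with the following properties.*

1. *It vanishes outside a compact subset of $\{x>1/\epsilon,\ 1/2<y<1,\ 0<z<\epsilon\}$.*
2. *It is nonnegative where $y+z\le1$ and nonpositive where $y+z>1$.*
3. *$\int\Delta\,C_{(a)}=0$ for all $a\ge0$, and $\int\Delta\,C_{(a,b)}>0$ for all $a\ge b\ge1$.*

**Theorem 1** *Assume (2) and $m\ge3$. For every choice of the constants $c_\ell$ there is a randomized estimator $\widetilde d$, depending on the data only through $x_1,\dots,x_m$, such that:*

*(i) $\widetilde d=\widehat d_{ST}$ unless both belong to $\{1,2\}$;*

*(ii) $\widetilde d$ and $\widehat d_{ST}$ have the same distribution whenever $d\le1$;*

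*(iii) $P_M(\widetilde d=2)>P_M(\widehat d_{ST}=2)$ whenever $d=2$.*

*Thus $\widetilde d$ has a strictly larger PCE when $d=2$, the same PCE otherwise, and the same EXC everywhere. In particular $\widehat d_{ST}$ is inadmissible.*

Taking $c_0=0$ gives a statement about the test of $d\le1$ itself. For $m\ge3$, another test has exactly the same rejection probability at every null point and strictly larger power at every alternative of rank two. When $p=3$ and $H\ge4$, these are all the alternatives that (1) allows. We do not quantify the gain, and the construction is not meant to make it large.

For the positive results we use the following lemma. Its first part comes from the classical Fresnel integral, whose phase records the signature of a quadratic form. Let $R_k$ be the set of $m\times q$ matrices of rank at most $k$, let $\mathrm i^2=-1$, and put $w=\prod_j|x_j-t|^{-1/2}$.

**Lemma 3** *Let $t>0$ and $1\le k\le m$. Let $g$ be a bounded real measurable function of $Z$ such that $\mathbb E_Mg=0$ for all $M\in R_k$. Then:*

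*(i) $\mathbb E_0w<\infty$ and $\mathbb E_0(g\,w\,\mathrm i^N)=0$;*

*(ii) if $g\ge0$ on $\{N\ge k\}$, then $g=0$ almost everywhere on this set;*

*(iii) if $g\le0$ on $\{N<m\}$, then $g=0$ almost everywhere on this set.*

**Theorem 2** *Assume (2) and let $t>0$. Let $\delta$ be an estimator with $\mathrm{PCE}(M,\delta)\ge\mathrm{PCE}(M,\widehat d_t)$ for all $M\in R_r$.*

*(i) Almost surely, either $\delta\equiv N\pmod4$, or $\delta=r$ and $N\equiv m\pmod4$.*

*(ii) If $m\le5$, then $\delta=\widehat d_t$ almost surely.*

*(iii) For any $m$, if also $\mathrm{EXC}(M,\delta)\le\mathrm{EXC}(M,\widehat d_t)$ for all $M\in R_r$, then $\delta=\widehat d_t$ almost surely.*

*In particular $\widehat d_t$ is admissible for all $p$, $H$ and $t$.*

No invariance is required of $\delta$. The last theorem shows that the condition $m\ge3$ in Theorem 1 is sharp.

**Theorem 3** *Assume (2) and $m\le2$. If $\mathrm{PCE}(M,\delta)\ge\mathrm{PCE}(M,\widehat d_{ST})$ for all $M\in R_r$, then $\delta=\widehat d_{ST}$ almost surely. In particular $\widehat d_{ST}$ is admissible.*

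Nkiet (2008) compared the methods by PCE with $p=5$ and $H\in\{7,10,15\}$, so that $m=5$. For these dimensions, in model (2), PCE alone separates them: the chi-squared method can be uniformly improved at any levels, and his method cannot be at any threshold. We do not know whether Theorem 2(ii) holds for $m\ge6$, and nonlinear penalties are not treated here.

## 4 Other sampling models

The proof of Theorem 1 uses the model only through the expansion (3). It therefore applies to Li's statistic computed with an estimated covariance matrix, and to the trace statistic of canonical analysis.

**Corollary 1** *Let $m\ge3$ and fix the constants $c_\ell$. For every $n$ larger than a bound depending only on the dimensions and on these constants, the conclusions of Theorem 1 hold exactly in each of the following models.*

*(a) The covariance matrix in (2) is an unknown positive definite matrix common to all slices. The $x_j/n$ are the nonzero eigenvalues of $\widehat\Sigma_n^{-1}\widehat\Gamma_n$, where $\widehat\Sigma_n=n^{-1}\sum_i(X_i-\overline X)(X_i-\overline X)'$.*

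*(b) The $x_j/n$ are the squared sample canonical correlations of $n$ independent copies of two jointly normal vectors, of dimensions $m\le q$, with a nonsingular joint covariance matrix. Here $d$ is the number of nonzero population canonical correlations, and $r=m$.*

For weak signals the improvement persists in the limit without normality. Let $X$ have any fixed law with mean zero and identity covariance. Suppose that the $n$ pairs $(X_i,Y_i)$ are independent and identically distributed, with

$$P(Y\in I_h\mid X)=p_h\{1+n^{-1/2}a_h(X)\}.\tag{7}$$

Here the $p_h>0$ sum to one, the $a_h$ are bounded, $\mathbb Ea_h(X)=0$ and $\sum_hp_ha_h=0$. The matrix $n\Gamma=\sum_hp_h\,\mathbb E\{a_h(X)X\}\,\mathbb E\{a_h(X)X\}'$ does not depend on $n$. We assume that its rank $d$ is at most $r$.

**Corollary 2** *Let $m\ge3$, fix the constants $c_\ell$, and let $\widetilde d$ be the estimator constructed in Sect. 5.3. Under (7), the PCE and EXC of $\widetilde d$ and $\widehat d_{ST}$ converge as $n\to\infty$. The limiting PCE of $\widetilde d$ is strictly larger if $d=2$ and is the same otherwise. The limiting EXC are equal.*

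## 5 Proofs

### 5.1 Proof of Lemma 1

Put

$$G=\{(1-ux)(1-uy)(1-uz)\}^{-1/2},\qquad\alpha=\frac u{1-ux},\qquad\beta=\frac{u^2}{(1-uy)(1-uz)}.$$

Then $\partial_xG=\frac12\alpha G$, $\partial_x^2G=\frac34\alpha^2G$ and $VG=\frac12\beta G$. Moreover,

$$\beta\{1+(x-y)\alpha\}\{1+(x-z)\alpha\}=\alpha^2.\tag{8}$$

Substitution shows that $LG$ is $\frac32G$ times the difference of the two sides of (8). Hence $LG=0$, and (6) gives $LC_{(a)}=TC_{(a)}=0$.

From now on, $(y,z)$ lies in the stated rectangle and $x\ge32$. The constants in $O(\cdot)$ depend only on $z_0$. Since $z\le y/4$, formulas (4) and (5) in two variables give $C_\nu(y,z)\le y^{|\nu|}\sum_l(2z/y)^l\le2y^{|\nu|}$. In three variables they give

$$C_{(a,b)}=\sum_{j=0}^ax^{a-j}S_j(y,z),\qquad S_0=C_{(b)}(y,z),\qquad S_j\le2(j+1)4^jy^b\le2\cdot8^jy^b.$$

In particular,

$$C_{(a,b)}\le4x^ay^b.\tag{9}$$

The polynomial $S_j$ has nonnegative coefficients and degree $b+j$, so its first partial derivatives lie between $0$ and $(b+j)S_j/z$. Therefore $VS_j=O(b\,16^jy^b)$.

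*The case $b\ge2$.* For any function $S$ of $(y,z)$,

$$L(x^jS)=(2j+1)(2j+3)x^jVS-2j(2j+1)(y+z)x^{j-1}VS+j(j-1)x^{j-2}(4yzVS-2S).$$

Summing a geometric series, we obtain

$$TC_{(a,b)}=(a^2-\tfrac12)(2a+1)(2a+3)\,x^a\,VS_0+O(a^4b\,x^{a-1}y^b).\tag{10}$$

By (6), $\gamma_bVS_0$ is the coefficient of $u^b$ in $\frac12u^2\{(1-uy)(1-uz)\}^{-3/2}$. This series has nonnegative coefficients, and setting $z=0$ gives $\gamma_bVS_0\ge(b-1)\gamma_{b-1}y^{b-2}$. Since $(\gamma_j)$ decreases, $VS_0\ge by^b/2$. The first term of (10) is thus at least $a^4b\,x^ay^b$. Together with (9), this proves the inequality for all $x$ beyond a bound that does not depend on $(a,b)$.

*The case $b=1$.* Here $VS_0=0$, and we use an exact formula. The operator $L$ commutes with multiplication by $y+z$, and $LG=0$. Hence

$$\begin{aligned}L\{(x+y+z)G\}&=\big[6(2x-y-z)+8(x-y)(x-z)\partial_x\big]VG-4\partial_xG\\&=\big[3(2x-y-z)\beta+2(x-y)(x-z)\alpha\beta-2\alpha\big]G\\&=(4x-y-z-2/u)\,\beta G,\end{aligned}$$

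where the last step uses (8) divided by $\alpha$. By (6), $\gamma_a\theta_aLC_{(a,1)}$ is therefore the coefficient of $u^{a-1}$ in

$$\{(4x-y-z)u-2\}\,(1-ux)^{-1/2}\{(1-uy)(1-uz)\}^{-3/2}.$$

For $a=1$ this gives $LC_{(1,1)}=-3$, so that $TC_{(1,1)}=3/2$.

For $a\ge2$ it is a polynomial in $x$ of degree $a-1$, with leading coefficient $4\gamma_{a-2}-2\gamma_{a-1}\ge2\gamma_a$. Since $\gamma_{j-1}\le2\gamma_j$ and $y,z\le1$, the coefficient of $x^{a-1-j}$ is $O((j+1)^22^j\gamma_a)$. It follows that

$$\theta_a\,TC_{(a,1)}\ge\{2(a-1)^2-1-O(a^2/x)\}\,x^{a-1}.$$

We conclude from $2(a-1)^2-1\ge a^2/4$, $\theta_a\le4/3$ and (9). $\square$

### 5.2 Proof of Lemma 2

Choose $0<z_0<\min(\epsilon/2,1/16)$ and $x_0>\max(x_*,1/\epsilon)+1$. We use the coordinates $s=y+z-1$ and $v=(v_1,v_2)=(x,z)$, which preserve Lebesgue measure. With $v_0=(x_0,z_0)$ and $\rho=z_0/4$, put

$$\mathcal B=\{|s|\le\rho,\ \|v-v_0\|\le\rho\}.$$

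This compact set lies in the region of Lemma 1 and in that of property 1.

Call an operator *tangential* if it involves only derivatives in $v$. The old derivatives are $\partial_x=\partial_{v_1}$, $\partial_y=\partial_s$ and $\partial_z=\partial_s+\partial_{v_2}$. Thus $T$ is tangential, of order five.

*Step 1: two more operators.* Let

$$E_{xy}=\partial_x\partial_y-\frac{1}{2(x-y)}(\partial_x-\partial_y)$$

be the Euler–Poisson–Darboux operator, and define $E_{xz}$ and $E_{yz}$ likewise. Direct differentiation shows that each of them annihilates $G$, and hence every $C_{(a)}$. The same is then true of

$$D_1=\frac{2(x-y)(x-z)}{y-z}(E_{xy}-E_{xz}),\qquad D_2=E_{yz}.$$

In the new coordinates, $D_1-\partial_s$ is tangential of order two, and

$$D_2=\partial_s^2+\partial_s\partial_{v_2}+\frac1{2(y-z)}\partial_{v_2}.$$

All coefficients are smooth near $\mathcal B$.

*Step 2: construction of $\Delta$.* Let $\eta(v)=\rho^2-\|v-v_0\|^2$ and $\mathcal D=\{\eta>0\}$. For $\sigma\in(0,1)$, put

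$$\omega=\sigma\eta^5,\qquad\tau=s/\omega,\qquad\Lambda=\{(s,v):v\in\mathcal D,\ |s|<\omega(v)\}\subset\mathcal B.$$

Let $\chi_2$ be a smooth odd function on $[-1,1]$ that equals $(1-\tau)^2/2$ near $\tau=1$. Put $\chi_1(\tau)=|\tau|-1-\chi_2'(\tau)$. Then $\chi_1$ vanishes near $\pm1$, and

$$\chi_1'(\tau)+\chi_2''(\tau)=\operatorname{sgn}\tau\qquad(\tau\ne0).\tag{11}$$

Let $\chi_3\ge0$ be smooth, with compact support in $(0,1)$ and integral one. Define

$$\varphi_1=\omega\chi_1(\tau),\qquad\varphi_2=\omega^2\chi_2(\tau),\qquad\varphi_3=\eta^5\chi_3(\tau)$$

on $\Lambda$, and extend these functions by zero. For $s\neq0$ we have

$$\nabla_v\{\eta^j\chi(\tau)\}=\eta^{j-1}\{j\chi(\tau)-5\tau\chi'(\tau)\}\nabla\eta.$$

Hence, for each of the above profiles $\chi$ and its derivatives, the tangential derivatives of $\eta^j\chi(\tau)$ of order at most $j$ are bounded uniformly in $\sigma$. Denoting formal adjoints by a star, we get, uniformly on $\Lambda\cap\{s\ne0\}$,

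$$D_1^*\varphi_1=-\chi_1'(\tau)+O(\sigma),\qquad D_2^*\varphi_2=\chi_2''(\tau)+O(\sigma),\qquad T^*\varphi_3=O(1).$$

Fix $\epsilon_1>0$, independent of $\sigma$, such that $\epsilon_1|T^*\varphi_3|\le1/2$. Set

$$\Delta=D_1^*\varphi_1-D_2^*\varphi_2+\epsilon_1T^*\varphi_3$$

on $\Lambda\cap\{s\neq0\}$, and $\Delta=0$ elsewhere. By (11), $|\Delta+\operatorname{sgn}s|\le1/2+O(\sigma)$ on that set. For small $\sigma$, the function $\Delta$ is therefore bounded, almost everywhere continuous, and satisfies properties 1 and 2.

The functions $\varphi_1$, $\varphi_2$ and $\partial_s\varphi_2$ are Lipschitz on $\mathbb R^3$, since they are continuous, vanish outside $\Lambda$ and have bounded gradients on $\Lambda\cap\{s\ne0\}$. For fixed $s\ne0$, the functions $\varphi_1$ and $\varphi_3$ are smooth and compactly supported in $v$. Integration by parts thus produces no boundary terms, and for every polynomial $g$,

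$$\int\Delta g=\int(\varphi_1D_1g-\varphi_2D_2g+\epsilon_1\varphi_3Tg).\tag{12}$$

This vanishes for $g=C_{(a)}$.

*Step 3: the two-part polynomials.* Let $g=C_{(a,b)}$ with $a\ge b\ge1$. It has nonnegative coefficients and degree at most $2a$, and $x,y,z$ are bounded away from zero on $\mathcal B$. Hence $|D_1g|+|D_2g|=O(a^2g)$ on $\mathcal B$. Also $|\varphi_1|+|\varphi_2|=O(\sigma\eta^5)$. By (12) and Lemma 1,

$$\int\Delta g\ge a^2\Big(A_2\int\varphi_3\,g-A_3\,\sigma\int_\Lambda\eta^5g\Big),\tag{13}$$

where $A_2,A_3>0$ do not depend on $a$, $b$ or $\sigma$.

It remains to compare the two integrals uniformly in $(a,b)$. Write $g=g(s,v)$ and $J=\int_{\mathcal D}\eta^{10}g(0,v)\,dv>0$. As $g$ increases with $s$, we have

$$\int\varphi_3\,g\ge\sigma J.$$

Pairing the monomials $x^iy^jz^l$ and $x^jy^iz^l$ shows that $y\partial_yg\le x\partial_xg$ when $x\ge y$. Thus $\partial_sg\le A_4\partial_{v_1}g$ on $\mathcal B$, with $A_4=2(x_0+1)$.

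Let $\Phi(v)=v+(A_4\omega(v),0)$. For small $\sigma$, this map is injective on $\mathcal D$, has Jacobian at least $1/2$, and satisfies $\eta\circ\Phi\ge\eta/2$. In particular it maps $\mathcal D$ into itself. The segment from $(\omega(v),v)$ to $(0,\Phi(v))$ then lies in $\mathcal B$, and $g$ does not decrease along it. Hence $g(s,v)\le g(0,\Phi(v))$ on $\Lambda$, and

$$\int_\Lambda\eta^5g\le2\sigma\int_{\mathcal D}\eta(v)^{10}g(0,\Phi(v))\,dv\le2^{12}\sigma J.$$

The right side of (13) is therefore at least $a^2\sigma J(A_2-2^{12}A_3\sigma)$. One sufficiently small $\sigma$ makes this positive for all $(a,b)$. $\square$

### 5.3 Proof of Theorem 1

Note that $r\ge2$. Conditions involving $c_2$ are to be ignored when $r=2$. Choose $\epsilon<1/2$ with $c_1/(2\epsilon)>c_0$ and $c_1\epsilon<c_2/2$, and let $\Delta$ be given by Lemma 2. Let $\mathcal V$ be a compact box with nonempty interior in $\{x_4>\dots>x_m>0\}$. Put

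$$c=c_1-\sum_{j\ge4}x_j,\qquad\widetilde\Delta(x_1,\dots,x_m)=\Delta\Big(\frac{x_1}c,\frac{x_2}c,\frac{x_3}c\Big)\,\mathbb 1_{\mathcal V}(x_4,\dots,x_m).$$

For $m=3$, we have $c=c_1$ and the indicator is omitted.

Take $\mathcal V$ close enough to the origin that, on the support of $\widetilde\Delta$,

$$x_1>\dots>x_m>0,\qquad x_1>c_0,\qquad x_3+\dots+x_m<c_2.$$

On this compact set, $\widehat d_{ST}$ equals $1$ if $x_2+x_3\le c$ and equals $2$ otherwise. So $\widehat d_{ST}=1$ wherever $\widetilde\Delta>0$, and $\widehat d_{ST}=2$ wherever $\widetilde\Delta<0$.

Let $\kappa$ have at most two nonzero parts. By symmetry and repeated use of (4),

$$C_\kappa(x_1,\dots,x_m)=\sum_{\nu\subset\kappa}C_\nu(x_1,x_2,x_3)\,Q_{\kappa\nu}(x_4,\dots,x_m),$$

where the $Q_{\kappa\nu}$ have nonnegative coefficients and $Q_{\kappa\kappa}$ is a positive constant. Integrate first over $(x_1,x_2,x_3)$, and use homogeneity and Lemma 2. This shows that $\int\widetilde\Delta\,C_\kappa$ is zero if $\kappa$ has at most one nonzero part, and is positive if it has two.

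Choose $\epsilon_2>0$ with $\epsilon_2|\widetilde\Delta|\le\varrho_0$. Define $\widetilde d$ by changing the value of $\widehat d_{ST}$ from $1$ to $2$, or from $2$ to $1$, with probability $\epsilon_2|\widetilde\Delta|/\varrho_0$. Then (i) holds, and (3) gives

$$P_M(\widetilde d=2)-P_M(\widehat d_{ST}=2)=\epsilon_2\sum_\kappa\pi_\kappa(M)\int\widetilde\Delta\,C_\kappa.$$

Termwise integration is allowed because the series (3) has nonnegative terms and $\widetilde\Delta/\varrho_0$ is bounded. The sum is zero when $d\le1$ and positive when $d=2$. This proves (ii) and (iii).

By (i), the PCE is unchanged for $d\ge3$ and the EXC is unchanged for $d\ge2$. By (ii), both are unchanged for $d\le1$. $\square$

### 5.4 Proof of Lemma 3

Let $U$ be an $m\times k'$ matrix with orthonormal columns, where $1\le k'\le k$. Taking $M=UB$, we get $\mathbb E_0\{g\exp\operatorname{tr}(B'U'Z)\}=0$ for every $k'\times q$ matrix $B$. By uniqueness of Laplace transforms,

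$$\mathbb E_0(g\mid U'Z)=0.\tag{14}$$

(i) The density $\varrho_0$ is bounded by a multiple of $\prod_jx_j^{-1/2}e^{-x_j/4}$, and $t>0$. Hence $\mathbb E_0w<\infty$.

By (14) with $k'=1$, we have $\mathbb E_0[g\exp\{\mathrm i\,u'(W-tI_m)u\}]=0$ for every $u\in\mathbb R^m$. Integration against $e^{-\epsilon\|u\|^2}du$ gives

$$\mathbb E_0\Big[g\prod_{j=1}^m\{\epsilon-\mathrm i(x_j-t)\}^{-1/2}\Big]=0,$$

with the principal square root. The product is bounded in modulus by $w$. As $\epsilon\downarrow0$, it converges almost surely to $w\,e^{\mathrm i\pi(2N-m)/4}=e^{-\mathrm i\pi m/4}\,w\,\mathrm i^N$. Dominated convergence gives the identity.

(ii) Take $k'=k$. The event that $U'WU-tI_k$ is positive definite depends only on $U'Z$, so $g$ has $P_0$-integral zero over it by (14). These events are open sets of matrices, and their union is $\{N\ge k\}$ by the Courant–Fischer theorem. The function $g$ vanishes almost everywhere on each of them, and countably many of them cover the union.

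(iii) The same argument applies to the events $\{u'Wu<t\}$ with $\|u\|=1$. Their union is $\{x_m<t\}$, which differs from $\{N<m\}$ by a null set. $\square$

### 5.5 Proof of Theorem 2

Relations between functions of $Z$ are understood almost everywhere. For $0\le j\le r$, put

$$g_j=P(\delta=j\mid Z)-\mathbb 1\{\widehat d_t=j\},\qquad F_j(M)=\mathbb E_Mg_j.$$

Then $\sum_jg_j=0$. Also $g_j\le0$ where $\widehat d_t=j$, and $g_j\ge0$ elsewhere. The $F_j$ are smooth, and the matrices of rank $j$ are dense in $R_j$. The hypothesis therefore gives

$$F_j\ge0\ \text{ on }R_j,\qquad\text{and hence}\qquad F_0=-\sum_{j\ge1}F_j\le0\ \text{ on }R_1.\tag{15}$$

*Step 1: $g_0=0$.* We use the half-space argument of Stein (1956). For unit vectors $u,v$ and $\lambda>0$, apply (15) at $M=\lambda uv'$. This gives

$$\mathbb E_0\big[g_0\exp\{\lambda(u'Zv-\sqrt t)\}\big]\le0.$$

On the half-space $\{u'Zv>\sqrt t\}$ we have $N\ge1$, so $g_0\ge0$ there. Its complement contributes at least $-1$ to the expectation. Letting $\lambda\to\infty$, we see that $g_0=0$ on the half-space.

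Countably many such half-spaces cover $\{N\ge1\}$. Thus $g_0\le0$ everywhere, and $F_0(0)\ge0$ forces $g_0=0$. The remaining $F_j$ are nonnegative on $R_1$ and sum to zero, so

$$F_j=0\ \text{ on }R_1\quad\text{for all }j.\tag{16}$$

*Step 2: proof of (i).* Put $\zeta_j=\mathrm i^{-j}$ for $j<r$, and $\zeta_r=\sum_{l=r}^m\mathrm i^{-l}$, a sum of one or two terms. Then $\operatorname{Re}(\mathrm i^N\zeta_j)\le1$. Equality holds exactly when $j\equiv N\pmod4$, or when $j=r$ and $N\equiv m\pmod4$. In particular it holds for $j=\widehat d_t$. By (16) and Lemma 3(i),

$$0=\operatorname{Re}\sum_j\zeta_j\,\mathbb E_0(g_jw\,\mathrm i^N)=\mathbb E_0\big[w\{\operatorname{Re}(\mathrm i^N\zeta_\delta)-1\}\big].$$

Since $w>0$, this proves (i).

*Step 3: proof of (ii).* Suppose that $\delta\ne\widehat d_t$ with positive probability. Let $\ell$ be the smallest index with $g_\ell\ne0$. Then $1\le\ell<r$.

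On $\{N<\ell\}$ we have $\delta=N$, so $g_\ell=0$ there. By (i), $g_\ell=0$ on $\{\ell<N<\ell+4\}$ as well. Moreover $g_\ell\le0$ on $\{N=\ell\}$, $g_\ell\ge0$ on $\{N\ge\ell+4\}$, and $\mathbb E_0g_\ell=0$ by (16). Consequently,

$$P_0(g_\ell<0,\ N=\ell)>0\qquad\text{and}\qquad P_0(g_\ell>0,\ N\ge\ell+4)>0.\tag{17}$$

In particular $m\ge\ell+4$.

If $m\le5$, then $\ell=1$ and $m=5$, so $g_1\le0$ on $\{N<m\}$. By (16) and Lemma 3(iii), $g_1$ vanishes on this set. This contradicts (17).

*Step 4: proof of (iii).* Suppose again that $\delta\neq\widehat d_t$ with positive probability, so that (17) holds. By continuity, the hypothesis on EXC gives $\sum_{j>k}(j-k)F_j\le0$ on $R_k$ for each $k<r$. Every term is nonnegative by (15). Hence

$$F_j=0\ \text{ on }R_{j-1}\qquad(1\le j\le r).\tag{18}$$

Group the integers by their residue modulo $4$, merging the classes of $m-1$ and $m$ when $r=m-1$. Let $\mathcal J$ be the set of $j\in\{0,\dots,r\}$ in the same group as $\ell$. Then $\ell+2\notin\mathcal J$. By (i), $\delta$ and $\widehat d_t$ lie in the same group, so $\sum_{j\in\mathcal J}g_j=0$. By (18), the function

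$$g=\sum_{j\in\mathcal J\cap\{\ell,\ell+1\}}g_j=-\sum_{j\in\mathcal J,\ j\ge\ell+3}g_j$$

has expectation zero on $R_{\ell+2}$.

Since $r\ge m-1\ge\ell+3$, we have $\widehat d_t\ge\ell+2$ on $\{N\ge\ell+2\}$. Thus $g\ge g_\ell\ge0$ on this set. Lemma 3(ii) with $k=\ell+2$ shows that $g_\ell$ vanishes there, which contradicts (17). $\square$

### 5.6 Proof of Theorem 3

Define $g_j$ and $F_j$ as above, with $\widehat d_{ST}$ in place of $\widehat d_t$. Then (15) still holds, and so $F_0(0)=0$. Each coordinate axis of the space of matrices lies in $R_1$. The second derivative of $F_0$ at $0$ along such an axis is therefore nonpositive, that is, $\mathbb E_0\{g_0(Z_{ij}^2-1)\}\le0$. Summing over $i,j$ and using $\mathbb E_0g_0=0$, we get

$$\mathbb E_0\{g_0(\operatorname{tr}W-c_0)\}\le0.$$

The integrand is nonnegative, so $g_0=0$. This finishes the proof when $r=1$.

If $r=m=2$, then (16) follows as before, and $g_1=0$ on $\{\widehat d_{ST}=0\}$. Define $N$ and $w$ with $t=c_1$. Then $g_1\le0$ on $\{N\le1\}$ and $g_1\ge0$ on $\{N=2\}$. The real part of $(1-\mathrm i)\mathrm i^N$ equals $1,1,-1$ for $N=0,1,2$. Lemma 3(i) therefore gives $\mathbb E_0(|g_1|w)=0$, and so $g_1=g_2=0$. $\square$

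### 5.7 Proof of Corollaries 1 and 2

In both models of Corollary 1, for large $n$, the eigenvalues have a density of the form (3) on $\{n>x_1>\dots>x_m>0\}$. The null density is positive and continuous there. The coefficients are positive for partitions with at most $d$ nonzero parts and vanish otherwise. These are the ${}_1F_1$ and ${}_2F_1$ expansions of Constantine (1963); see also James (1964). The function $\widetilde\Delta$ does not depend on $n$, and its support lies in this region once $n$ is large enough. The last part of Sect. 5.3 then applies with the new null density.

Under (7), the vectors $n^{-1/2}\sum_i\mathbb 1\{Y_i\in I_h\}X_i$ have means $p_h\mathbb E\{a_h(X)X\}$. Their covariance matrices tend to $p_hI_p$ and their cross-covariances tend to zero. Lindeberg's condition holds because the law of $X$ is fixed and has finite second moments. Also $n_h/n\to p_h$ in probability.

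Hence the $\sqrt{n_h}\,\overline X^{(h)}$ converge jointly in distribution to independent $N_p(\sqrt{p_h}\,\mathbb E\{a_h(X)X\},I_p)$ vectors. It follows that $(x_1,\dots,x_m)$ converges in distribution to the law (3), with a matrix $M$ of rank $d$. The decision probabilities of $\widehat d_{ST}$ and $\widetilde d$ are bounded and almost everywhere continuous functions of $(x_1,\dots,x_m)$. Their expectations thus converge to those of the normal model, and Theorem 1 gives the result. $\square$

## References

Anderson, T.W. (1951). Estimating linear restrictions on regression coefficients for multivariate normal distributions. *The Annals of Mathematical Statistics*, *22*, 327–351.

Bartlett, M.S. (1947). Multivariate analysis. *Supplement to the Journal of the Royal Statistical Society*, *9*, 176–197.

Bunea, F., She, Y., Wegkamp, M.H. (2011). Optimal selection of reduced rank estimators of high-dimensional matrices. *The Annals of Statistics*, *39*, 1282–1309.

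Chen, Q., Fang, Z. (2019). Improved inference on the rank of a matrix. *Quantitative Economics*, *10*, 1787–1824.

Cohen, A., Sackrowitz, H.B. (2005). Characterization of Bayes procedures for multiple endpoint problems and inadmissibility of the step-up procedure. *The Annals of Statistics*, *33*, 145–158.

Constantine, A.G. (1963). Some non-central distribution problems in multivariate analysis. *The Annals of Mathematical Statistics*, *34*, 1270–1285.

Fujikoshi, Y., Veitch, L.G. (1979). Estimation of dimensionality in canonical correlation analysis. *Biometrika*, *66*, 345–351.

Guggenberger, P., Kleibergen, F., Mavroeidis, S. (2019). A more powerful subvector Anderson Rubin test in linear instrumental variables regression. *Quantitative Economics*, *10*, 487–526.

James, A.T. (1964). Distributions of matrix variates and latent roots derived from normal samples. *The Annals of Mathematical Statistics*, *35*, 475–501.

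Kiefer, J., Schwartz, R. (1965). Admissible Bayes character of $T^2$-, $R^2$-, and other fully invariant tests for classical multivariate normal problems. *The Annals of Mathematical Statistics*, *36*, 747–770.

Lehmann, E.L., Romano, J.P. (2005). *Testing statistical hypotheses* (3rd ed.). New York: Springer.

Li, K.C. (1991). Sliced inverse regression for dimension reduction. *Journal of the American Statistical Association*, *86*, 316–327.

Macdonald, I.G. (1995). *Symmetric functions and Hall polynomials* (2nd ed.). Oxford: Oxford University Press.

Nkiet, G.M. (2008). Consistent estimation of the dimensionality in sliced inverse regression. *Annals of the Institute of Statistical Mathematics*, *60*, 257–271.

Okounkov, A., Olshanski, G. (1997). Shifted Jack polynomials, binomial formula, and applications. *Mathematical Research Letters*, *4*, 69–78.

Perry, P.O., Wolfe, P.J. (2010). Minimax rank estimation for subspace tracking. *IEEE Journal of Selected Topics in Signal Processing*, *4*, 504–513.

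Robin, J.M., Smith, R.J. (2000). Tests of rank. *Econometric Theory*, *16*, 151–175.

Schwartz, R. (1967). Admissible tests in multivariate analysis of variance. *The Annals of Mathematical Statistics*, *38*, 698–710.

Stanley, R.P. (1989). Some combinatorial properties of Jack symmetric functions. *Advances in Mathematics*, *77*, 76–115.

Stein, C. (1956). The admissibility of Hotelling's $T^2$-test. *The Annals of Mathematical Statistics*, *27*, 616–623.

Zhu, L., Miao, B., Peng, H. (2006). On sliced inverse regression with high-dimensional covariates. *Journal of the American Statistical Association*, *101*, 630–643.
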